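# A SHORT PROOF OF STRONG CONSISTENCY FOR REGRESSION ESTIMATORS BY DELTA SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isogai (1990) proved that delta sequence estimators of a bounded regression function on [0, 1] are strongly consistent at its continuity points. His proof rests on a strong law of Teicher for double arrays. We give a self-contained proof in which the noise is controlled by one elementary inequality and one convergent random series, without truncation or symmetrization. Under Isogai's conditions on the delta sequence and for design spacings of order $1/n$, the proof covers independent centered errors with bounded moments of order $\alpha>1$ and smoothing index $[n^q]$ with $0<q<1-1/\alpha$. This contains the original theorem, which also assumes identical distributions and $q<1/2$.

*Key words and phrases:* Fixed design regression, delta sequences, strong consistency, weighted sums, self-normalization.

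## 1. Introduction

In fixed design regression, an unknown bounded function $g$ on $[0,1]$ is to be recovered from observations

$$Y_i=g(x_i)+Z_i,\qquad i=1,\dots,n .$$

The known design points $0=x_0\le x_1<\dots<x_n\le x_{n+1}=1$ may change with $n$. The errors are the first $n$ terms of a single sequence $Z_1,Z_2,\dots$ of independent random variables with

$$EZ_i=0\quad\text{and}\quad \sup_{i\ge1}E|Z_i|^\alpha<\infty\qquad\text{for some }\alpha>1. \tag{1.1}$$

For identically distributed errors, Isogai (1990) introduced estimators built from delta sequences and proved their pointwise consistency. His main result, Theorem 3.2 of that paper, gives convergence with probability one (w.p.1) even when the variance is infinite. Our purpose is to prove it directly. Apart from basic properties of expectation, the only probabilistic tools are Markov's inequality and the first Borel–Cantelli lemma.

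Kernel estimators for this model go back to Priestley and Chao (1972) and Gasser and Müller (1979). Georgiev (1985) obtained strong consistency of a kernel estimator for $\alpha>2$, and Georgiev (1988) studied general weights. The difficulty in such results is a strong law for weighted sums $\sum_i a_{ni}Z_i$, which Isogai takes from Teicher (1985). Related laws were given by Chow (1966) and Thrum (1987), by Li *et al.* (1995) using the Hoffmann-Jørgensen inequality, and by Bai *et al.* (1997) using Bernstein's inequality. The usual direct argument in regression combines truncation with an inequality of Bernstein type; see, for instance, Shen (2013).

We borrow instead a device from the theory of self-normalized sums: a power of each summand is subtracted in the exponent, so that exponential moments exist without truncation. See de la Peña *et al.* (2004), Bercu and Touati (2008) and Delyon (2009). The closest work is Fan *et al.* (2017), whose Lemma 5.1 (arXiv numbering) rests on the inequality $\exp\{t-(t^+)^p\}\le 1+t+(t^-)^p$ for $1<p<2$. Our inequality (3.5) is a variant of theirs with two exponents. What we add is the observation that, for the regression weights, the subtracted terms of all large rows are dominated by a single integrable random variable. The strong law then follows in a few lines. We claim no priority for that law itself, which can also be reached by truncation.

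Section 2 recalls the estimators. Section 3 proves their consistency, including the mean square result for completeness. Section 4 gives examples, one of which shows that the bound on the smoothing exponent is sharp under (1.1).

## 2. Estimators by delta sequences

Write $J=[0,1]$, and let $I(B)$ be the indicator of $B$. A delta sequence is a sequence $\{\delta_m\}$ of bounded measurable kernels on $J\times J$ that reproduces smooth test functions in the limit (Walter and Blum (1979)). The only further property we use is the following condition of Isogai (1990), assumed from now on.

CONDITION A. At every $x\in J$,

(i) $\sup_m\int_J|\delta_m(x,u)|\,du<\infty$;

(ii) $\int_J\delta_m(x,u)\,du\to1$ as $m\to\infty$;

(iii) $\int_J|\delta_m(x,u)|\,I(|u-x|>\eta)\,du\to0$ as $m\to\infty$, for every $\eta>0$;

(iv) $\sup_{u\in J}|\delta_m(x,u)|=O(m)$.

The intervals $A_i=(x_{i-1},x_i]$, $1\le i\le n+1$, partition $(0,1]$. Isogai's estimator is

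$$g_{nm}(x)=\sum_{i=1}^nY_i\int_{A_i}\delta_m(x,u)\,du .$$

## 3. Consistency

Fix $x\in J$, let $m=m(n)$ be positive integers, and put

$$\gamma(n)=\max_{1\le i\le n+1}(x_i-x_{i-1}),\qquad a_{ni}=\int_{A_i}\delta_m(x,u)\,du .$$

Conditions A(i) and A(iv) provide a constant $C$, independent of $n$, such that

$$\sum_{i=1}^{n+1}|a_{ni}|\le C,\qquad \max_{1\le i\le n+1}|a_{ni}|\le Cm\gamma(n). \tag{3.1}$$

The random part of the estimator is

$$g_{nm}(x)-Eg_{nm}(x)=\sum_{i=1}^na_{ni}Z_i . \tag{3.2}$$

The first two results are proved by Isogai's arguments, in condensed form.

LEMMA 3.1. (Asymptotic unbiasedness) *Let $g$ be bounded on $J$ and continuous at $x$. If $m(n)\to\infty$ and $m(n)\gamma(n)\to0$, then $Eg_{nm(n)}(x)\to g(x)$.*

PROOF. Since $Eg_{nm}(x)=\sum_{i=1}^na_{ni}g(x_i)$, we have

$$Eg_{nm}(x)+a_{n,n+1}\,g(1)-g(x)\int_J\delta_m(x,u)\,du=\sum_{i=1}^{n+1}\int_{A_i}\bigl(g(x_i)-g(x)\bigr)\delta_m(x,u)\,du . \tag{3.3}$$

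Given $\varepsilon>0$, choose $\eta>0$ so that $|g(y)-g(x)|\le\varepsilon$ for all $y\in J$ with $|y-x|\le2\eta$. For large $n$ we have $\gamma(n)\le\eta$, and then $u\in A_i$ and $|u-x|\le\eta$ imply $|x_i-x|\le2\eta$. The right side of (3.3) is therefore at most

$$\varepsilon\int_J|\delta_m(x,u)|\,du+2\sup_J|g|\int_J|\delta_m(x,u)|\,I(|u-x|>\eta)\,du$$

in absolute value. As $\varepsilon$ is arbitrary, A(i) and A(iii) show that the right side of (3.3) tends to zero. On the left side, $a_{n,n+1}\to0$ by (3.1), and the integral tends to one by A(ii). ∎

THEOREM 3.1. (Mean square convergence) *If the hypotheses of Lemma 3.1 hold and (1.1) holds with $\alpha=2$, then $E(g_{nm(n)}(x)-g(x))^2\to0$.*

PROOF. The bias tends to zero by Lemma 3.1. By (3.1) and (3.2), the variance is at most $C^2m\gamma(n)\sup_iEZ_i^2$, which also tends to zero. ∎

The next lemma takes the place of Teicher's theorem.

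LEMMA 3.2. *Let $Z_1,Z_2,\dots$ be independent and satisfy (1.1). Let $a_{ni}$ be any real constants such that*

$$\sum_{i=1}^n|a_{ni}|=O(1)\quad\text{and}\quad\max_{1\le i\le n}|a_{ni}|=O(n^{-\beta})\quad\text{for some }\beta>1/\alpha. \tag{3.4}$$

*Then $\sum_{i=1}^na_{ni}Z_i\to0$ w.p.1.*

PROOF. Put $p=\min(\alpha,2)$. For every real $t$,

$$e^{\,t-|t|^\alpha}\le1+t+|t|^p . \tag{3.5}$$

Indeed, if $|t|\le1$, then $e^t\le1+t+t^2\le1+t+|t|^p$. If $|t|>1$, the left side is at most one and the right side is at least one.

Fix $s\in(1,\alpha\beta)$ and set

$$X_{ni}=(\log n)^2a_{ni}Z_i,\qquad T_n=\sum_{i=1}^nX_{ni},\qquad W=\sum_{i=1}^\infty i^{-s}|Z_i|^\alpha .$$

By (1.1), $EW<\infty$, so $W$ is finite w.p.1. By (3.4), $\max_i|a_{ni}|^\alpha=O(n^{-\alpha\beta})$ and $\sum_i|a_{ni}|^p=O(n^{-(p-1)\beta})$. Also $\sup_iE|Z_i|^p<\infty$. Hence, for all $n$ beyond some nonrandom index,

$$\sum_{i=1}^n|X_{ni}|^\alpha\le n^{-s}\sum_{i=1}^n|Z_i|^\alpha\le W\qquad\text{and}\qquad\sum_{i=1}^nE|X_{ni}|^p\le1 . \tag{3.6}$$

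For these $n$ and either sign, (3.6), independence, (3.5) and $EX_{ni}=0$ give

$$Ee^{\pm T_n-W}\le\prod_{i=1}^nEe^{\pm X_{ni}-|X_{ni}|^\alpha}\le\prod_{i=1}^n\bigl(1+E|X_{ni}|^p\bigr)\le e .$$

Markov's inequality now yields $P\{|T_n|>W+2\log n\}\le2e/n^2$. By the Borel–Cantelli lemma, w.p.1 we have, for all large $n$,

$$\Bigl|\sum_{i=1}^na_{ni}Z_i\Bigr|=\frac{|T_n|}{(\log n)^2}\le\frac{W+2\log n}{(\log n)^2},$$

and the right side tends to zero. ∎

THEOREM 3.2. (Strong consistency) *Let $g$ be bounded on $J$, let $\{\delta_m\}$ satisfy Condition A, and let the errors be independent and satisfy (1.1). Suppose that*

$$\gamma(n)=O(n^{-1})\quad\text{and}\quad m(n)=[n^q]\quad\text{with}\quad0<q<1-\alpha^{-1},$$

*where $[\,\cdot\,]$ is the integer part. Then, for each continuity point $x\in J$ of $g$,*

$$g_{nm(n)}(x)\to g(x)\quad\text{w.p.1 as }n\to\infty .$$

PROOF. We have $m(n)\to\infty$ and $m(n)\gamma(n)=O(n^{q-1})$, so Lemma 3.1 gives $Eg_{nm(n)}(x)\to g(x)$. By (3.1), the weights satisfy (3.4) with $\beta=1-q>1/\alpha$. Lemma 3.2 then shows that (3.2) tends to zero w.p.1. ∎

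*Remark 1.* Theorem 3.2 of Isogai (1990) is the special case of identically distributed errors and $0<q<\min(1-\alpha^{-1},2^{-1})$. The bound $1/2$ arises there from reducing the case $\alpha>2$ to $\alpha=2$. It disappears here because the two sides of (3.5) may carry different exponents.

*Remark 2.* A proof by truncation splits each error into a centered bounded part, a tail and a centering constant. Each of the three resulting sums needs its own estimate, and the first needs a concentration or high moment inequality. In Lemma 3.2 the errors are never altered, so they stay centered and there is only one sum to estimate. The effect of all large errors is absorbed by $W$.

## 4. Examples

(1) Standard delta sequences: Section 4 of Isogai (1990) lists kernel, histogram, polynomial and Fejér type sequences satisfying Condition A, and Theorem 3.2 applies to each. For the histogram, divide $J$ into the cells $[(j-1)/m,j/m)$, $1\le j\le m$, with the last cell closed. Let $\delta_m(x,u)=m$ if $x$ and $u$ lie in the same cell, and $\delta_m(x,u)=0$ otherwise. Then $\delta_m(x,\cdot)$ is a probability density that is bounded by $m$ and vanishes for $|u-x|>1/m$, which gives Condition A.

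(2) Failure at $q=1-\alpha^{-1}$: Take the histogram sequence with $g=0$, $x_i=i/n$ and $x=1$, and let $m(n)=[n^{1-1/\alpha}]$. Then

$$a_{nn}=m(n)/n\ge\tfrac12n^{-1/\alpha}.$$

Let the $Z_i$ be independent, taking each of the values $\pm i^{1/\alpha}$ with probability $1/(2i)$ and the value zero otherwise. Since $EZ_i=0$ and $E|Z_i|^\alpha=1$, condition (1.1) holds.

Whatever the values of $Z_1,\dots,Z_{n-1}$, at least one of the two nonzero values of $Z_n$ makes $|g_{nm(n)}(1)|\ge1/2$. By successive conditioning, for every $N$,

$$P\Bigl\{|g_{nm(n)}(1)|<\tfrac12\text{ for all }n\ge N\Bigr\}\le\prod_{n\ge N}\Bigl(1-\frac1{2n}\Bigr)=0 .$$

Thus, w.p.1, the estimator does not converge to $g(1)$, and the strict inequality $q<1-\alpha^{-1}$ is needed under (1.1). These errors are not identically distributed, so the example makes no assertion about the endpoint in the identically distributed case.

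## REFERENCES

Bai, Z. D., Cheng, P. E. and Zhang, C.-H. (1997). An extension of the Hardy–Littlewood strong law, *Statist. Sinica*, **7**, 923–928.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.*, **18**, 1848–1869.

Chow, Y. S. (1966). Some convergence theorems for independent random variables, *Ann. Math. Statist.*, **37**, 1482–1493.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, *Ann. Probab.*, **32**, 1902–1933.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables, *Electron. J. Probab.*, **14**, 752–779.

Fan, X., Grama, I. and Liu, Q. (2017). Martingale inequalities of type Dzhaparidze and van Zanten, *Statistics*, **51**, 1200–1213 (arXiv:1404.4776).

Gasser, T. and Müller, H. G. (1979). Kernel estimation of regression functions, *Smoothing Techniques for Curve Estimation*, *Lecture Notes in Math.*, **757**, Springer, Berlin.

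Georgiev, A. A. (1985). Nonparametric kernel algorithm for recovery of functions from noisy measurements with applications, *IEEE Trans. Automat. Control*, **30**, 782–784.

Georgiev, A. A. (1988). Consistent nonparametric multiple regression: The fixed design case, *J. Multivariate Anal.*, **25**, 100–110.

Isogai, E. (1990). Nonparametric estimation of a regression function by delta sequences, *Ann. Inst. Statist. Math.*, **42**, 699–708.

Li, D., Rao, M. B., Jiang, T. and Wang, X. (1995). Complete convergence and almost sure convergence of weighted sums of random variables, *J. Theoret. Probab.*, **8**, 49–76.

Priestley, M. B. and Chao, M. T. (1972). Nonparametric function fitting, *J. Roy. Statist. Soc. Ser. B*, **34**, 385–392.

Shen, A. (2013). Bernstein-type inequality for widely dependent sequence and its application to nonparametric regression models, *Abstr. Appl. Anal.*, **2013**, Article ID 862602.

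Teicher, H. (1985). Almost certain convergence in double arrays, *Z. Wahrsch. Verw. Gebiete*, **69**, 331–345.

Thrum, R. (1987). A remark on almost sure convergence of weighted sums, *Probab. Theory Related Fields*, **75**, 425–430.

Walter, G. and Blum, J. (1979). Probability density estimation using delta sequences, *Ann. Statist.*, **7**, 328–340.
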